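# A Feature Complexity Dichotomy for Multiclass Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiclass support vector machines (SVMs) built on the sum-to-zero hinge loss can fail with linear decision functions, and richer features are the usual remedy. This paper determines which losses need that remedy and shows that its cost is superpolynomial. Consider $K\ge3$ classes, $p$ binary genes, and distributions that a linear rule separates with a margin, apart from rare and bounded violations. Let the loss be convex, nonnegative, symmetric in the labels, and calibrated whenever one class has a majority. If the loss is nonincreasing in the pairwise margins, then the genes themselves suffice for small error. Otherwise, for any $2^{c\sqrt p}$ features fixed in advance, there is such a distribution on which every fit with risk no worse than that of the best constant errs almost half of the time. The huberized multiclass SVM is of the second kind. With any normalized kernel and a ridge parameter of at least $C/n$, it can fail at any sample size $n$ from a constant up to $2^{c\sqrt p}$, whereas the Crammer–Singer machine needs only polynomially many samples. For the unsmoothed sum-to-zero hinge, risk minimization requires $(p/K)^{\Omega(K)}$ fixed features even on noiseless data that quadratic functions separate.

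**Key words** Feature complexity, kernel method, multiclass classification, sum-to-zero constraint, support vector machine (SVM)

Two ways of treating all classes in a single SVM are widely used. The machine of Crammer and Singer[1] penalizes differences between decision functions. The machine of Lee, Lin and Wahba[2] penalizes each wrong decision function separately and couples the functions by a sum-to-zero constraint. Of these two, only the second is Fisher consistent[3−4]. It underlies the $L_1$-norm multiclass SVM[5], the reinforced SVM[6], and the huberized multiclass SVM (HMSVM) that Li and Jia[7] designed for gene selection.

Fisher consistency concerns minimization over all functions, and restricted classes can behave differently. Long and Servedio[8] showed that a consistent loss can fail with linear functions on separable data. Cheng and Duchi[9] gave further failures of linear estimators. Doğan, Glasmachers and Igel[10] found that machines of the type in [2] can do poorly in low-dimensional feature spaces, although they do well with Gaussian kernels. These results leave open whether the defect disappears once suitable features are added.

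The closest result for arbitrary features is that of Daniely, Linial and Shalev-Shwartz[11]. For two classes with adversarial label noise, they proved lower bounds that affect all convex losses alike. Their bounds therefore do not distinguish one loss from another. Doing so raises two difficulties:

1) The data must be harmless to some convex losses and fatal to others. Labels far on the wrong side of a boundary, which harm all convex losses, cannot be used.

2) The conclusion must concern the predicted class, and not only the value of the loss. In our examples the features may well contain an almost perfect classifier.

This paper shows that one property, monotonicity in the pairwise margins, decides the question. First, we prove that monotone losses succeed with linear functions. Second, we construct a marker gene model on which every other loss satisfying our standing assumptions needs superpolynomially many fixed features, and we show that the exponent has the right order for this model. Third, we transfer the bound to penalized fits from finite samples. Finally, we apply it to the HMSVM and treat noiseless data.

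Several tools come from elsewhere. The use of two nearby levels together with a light background is from [11]. The random markers follow Sherstov's pattern matrix method[12], the square interpolation nodes follow Špalek[13], and Lemma 3 is due to Cohen et al.[14]

## 1 Problem statement

Let $(x_i,y_i)$, $i=1,\dots,n$, be drawn independently from a distribution $P$ on $\{-1,1\}^p\times\{1,\dots,K\}$, where $K\ge3$. Decision vectors lie in
$$V=\{f\in\mathbb R^K: f_1+\dots+f_K=0\},$$
and $|\cdot|$ is the Euclidean norm. Let $u_k$ be the projection of the $k$-th unit vector onto $V$. The predicted class is $\arg\max_k f_k(x)$, with ties broken arbitrarily, and $\mathrm{Err}(f)$ is its error probability. The margin of $f$ at class $y$ is $M_y(f)=\min_{k\ne y}(f_y-f_k)$.

A loss consists of functions $\ell_y:V\to[0,\infty)$, $y=1,\dots,K$. We call it *admissible* if the following hold.

1) Each $\ell_y$ is convex.

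2) The loss is unchanged when labels and coordinates are permuted together.

3) For every probability vector $\pi$ and every $y$ with $\pi_y>1/2$,
$$\inf_{M_y(f)\le0}\ \sum_k\pi_k\ell_k(f)\ >\ \inf_{f\in V}\ \sum_k\pi_k\ell_k(f).\tag{1}$$

Condition (1) is the usual calibration condition[4], required only when one class has a majority. We call the loss *monotone* if
$$\ell_y(f')\le\ell_y(f)\quad\text{whenever}\quad f'_y-f'_k\ge f_y-f_k\ \text{ for all }k.$$

Let $R(f)=\mathbb E\,\ell_y(f(x))$ be the risk and $R_n$ its sample version. Let $R_0$ be the infimum of the risk over constant functions.

A *dictionary* is any map $h:\{-1,1\}^p\to\mathbb R^N$, fixed before the distribution is chosen. Since the input set is finite, every positive semidefinite kernel is represented by a dictionary. A *fit* is a $V$-valued function with coordinates $f_k(x)=b_k+w_k^{\mathrm T}h(x)$. The elastic net machine minimizes
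$$R_n(f)+\lambda_2\sum_k\|w_k\|_2^2+\lambda_1\sum_k\|w_k\|_1\tag{2}$$
over all fits.

Let $\mathcal P(s,\varepsilon)$ be the set of distributions for which there are linear functions $f^0_k(x)=b_k+w_k^{\mathrm T}x$, not necessarily summing to zero, such that
$$|b_k|+\|w_k\|_1\le s,\qquad M_y(f^0(x))\ge-2\ \text{ a.s.},\qquad P\big(M_y(f^0(x))<1\big)\le\varepsilon.\tag{3}$$
The problem is to decide how large a dictionary must be for risk minimization to classify every member of $\mathcal P(s,\varepsilon)$ well.

We use one standard estimate, which follows from symmetrization, the Rademacher bounds for linear classes[15] and vector contraction[16]. Let the loss be Lipschitz. Consider the fits with $|b_k|\le B'$ in one of two settings:

- $\|w_k\|_1\le B$ and $\|h(x)\|_\infty\le1$, with $\Gamma=\sqrt{\ln(2N)}$;
- $\|w_k\|_2\le B$ and $\|h(x)\|_2\le1$, with $\Gamma=1$.

Then, with $C_\ell$ depending only on the loss,
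$$\mathbb E\sup_f|R_n(f)-R(f)|\le \frac{C_\ell\,(B'+B\Gamma)}{\sqrt n}.\tag{4}$$

## 2 Main results

### 2.1 Monotone and non-monotone losses

Let $\ell_*=\inf\ell_1$. Applying (1) to point masses gives $\kappa_0>0$ such that $\ell_y(f)\ge\ell_*+\kappa_0$ whenever $M_y(f)\le0$. Hence every admissible loss satisfies
$$\mathrm{Err}(f)\le\frac{R(f)-\ell_*}{\kappa_0}.\tag{5}$$

**Theorem 1.** Let the loss be admissible and monotone, and let $\eta\in(0,1)$. There are $\varepsilon_0,T,C>0$, depending only on the loss and $\eta$, such that the following holds for all $s$, $p$ and $P\in\mathcal P(s,\varepsilon_0)$. Let $\mathcal F$ be the set of fits with $h(x)=x$ and $|b_k|+\|w_k\|_1\le2Ts$.

1) Every $f$ with $R(f)\le\inf_{\mathcal F}R+\varepsilon_0$ has $\mathrm{Err}(f)\le\eta$.

2) If the loss is Lipschitz and $n\ge Cs^2\ln(2p)$, then with probability at least $1-\eta$ every minimizer of $R_n$ over $\mathcal F$ has error at most $\eta$.

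**Proof.** Put $\bar\ell(t)=\ell_1(tu_1)$. All pairwise margins of $tu_1$ at class 1 equal $t$. Monotonicity and symmetry therefore give $\ell_y(f)\le\bar\ell(t)$ whenever $M_y(f)\ge t$. They also give $\bar\ell(t)\le\ell_1(f)$ for each fixed $f$ and all large $t$, so $\bar\ell(t)\to\ell_*$ as $t\to\infty$.

Choose $T>0$ with $\bar\ell(T)\le\ell_*+\kappa_0\eta/2$. Then choose $\varepsilon_0$ with $\varepsilon_0(1+\bar\ell(-2T))\le\kappa_0\eta/2$. The projection of $Tf^0$ onto $V$ belongs to $\mathcal F$. By (3), its risk is at most $\bar\ell(T)+\varepsilon_0\bar\ell(-2T)$. Statement 1) now follows from (5). Statement 2) follows from 1), (4) and Markov's inequality. □

If the $L_1$ ball is replaced by the Euclidean ball of the same radius, the same proof gives 2) for $n\ge Cs^2p$.

A non-monotone loss has a strong opposite property. In a region where class 2 is absent and the other classes overlap, it does not allow $f_2$ to become very negative.

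**Lemma 1.** If an admissible loss is not monotone, then there are $a,A>0$ such that
$$\sum_{k\ne2}\ell_k(f)\ge a|f|-A\qquad\text{for all }f\in V.\tag{6}$$

**Proof.** Suppose that (6) fails. Then the convex function on the left has a direction of recession $d\ne0$, that is, it is nonincreasing along every ray with direction $d$ (see [17], Section 8). Each summand is nonnegative, hence bounded above on these rays. By convexity, each summand is nonincreasing on them.

Suppose $d_l>d_k$ for some $k\ne2$ and some $l$. Start from a point where $\ell_k<\ell_*+\kappa_0$ and move along $d$. We reach a point with $M_k\le0$ and $\ell_k<\ell_*+\kappa_0$, which is impossible. Hence $d_k\ge d_l$ for all $k\ne2$ and all $l$, so $d$ is a positive multiple of $-u_2$.

By symmetry, $\ell_y$ is nonincreasing along $-u_l$ for every $l\ne y$. If the margin of $f'$ at $y$ against each class $l\ne y$ exceeds that of $f$ by $\gamma_l\ge0$, then $f'-f=\sum_{l\ne y}\gamma_l(-u_l)$. Thus the loss is monotone, a contradiction. □

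### 2.2 A marker gene model

Fix an integer $D\le p/2$ and $D$ disjoint blocks of $L=\lfloor p/D\rfloor$ genes. A *marker set* $v$ chooses one gene $j_i$ and one sign $e_i\in\{-1,1\}$ in each block $i$. Marker $i$ is active if $x_{j_i}=e_i$, and
$$z(x)=\sum_{i=1}^D\frac{1+e_ix_{j_i}}2$$
counts the active markers.

Let $\sigma$ be the uniform distribution on $\{-1,1\}^p$, and let $\mu_t=\sigma(\,\cdot\mid z=t)$. Norms of scalar functions refer to $\sigma$. We write $\mathbb E_v$ for the average over all marker sets. Because the signs are uniform, the average of $\mu_t$ over $v$ is $\sigma$.

Let $0<\tau\le\varepsilon\le1/8$, with $1/\tau$ an integer and $D\ge\tau^{-2}$. Put
$$m=\lfloor\tau\sqrt D\rfloor,\qquad t_j=(j/\tau)^2\quad(j=1,\dots,m).$$
The $t_j$ are integers between 64 and $D$. Define $P_v=(1-\tau)P_{\rm c}+\tau P_{\rm b}$ from two parts.

*Core $P_{\rm c}$.* With probability $1/2+\varepsilon$, draw $x$ from $\mu_1$ and give it label 1. Otherwise draw $x$ from $\mu_0$ and give it label 2. Then, with probability $\varepsilon$, replace the label by a uniformly random one.

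*Background $P_{\rm b}$.* Draw $x$ from
$$\nu=\frac12\,\sigma(\,\cdot\mid z\ge1)+\frac12\sum_{j=1}^m q_j\mu_{t_j},\qquad q_j=\frac{j^{-2}}{\sum_{i\le m}i^{-2}}\ge\frac1{2j^2}.$$
Independently, draw the label uniformly from the classes other than 2.

Take $f^0_1=0$, $f^0_2=1-2z$, and $f^0_k=-1$ for $k\ge3$. The margin is always at least $-2$, and it equals 1 on core points whose label was not replaced. Hence
$$P_v\in\mathcal P(2D,2\varepsilon).$$

For a scalar or vector function $g$, write $G(t)=\mathbb E_{\mu_t}g$. The next lemma ties $G(0)-G(1)$ to the values of $g$ on the background.

**Lemma 2.** There are numbers $c_j$, depending only on $\tau$ and $m$, with $|c_j|\le3\tau^2/j^2$, such that
$$\Delta_v(g)=G(0)-G(1)+\sum_{j=1}^mc_j\big(G(t_j)-G(1)\big)\tag{7}$$
satisfies $\mathbb E_v\,\Delta_v(g)^2\le9L^{-m}\|g\|_2^2$ for every scalar function $g$ that does not depend on $v$.

**Proof.** The Lagrange coefficients for evaluation at 0 from the nodes $t_1,\dots,t_m$ are
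$$\alpha_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad|\alpha_j|=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le2.$$
Put $c_j=\alpha_j/(t_j-1)$, so that $|c_j|\le3\tau^2/j^2$. If $G$ is a polynomial of degree at most $m$, then $(G(t)-G(1))/(t-1)$ has degree at most $m-1$. Interpolating it at $t=0$ shows that the right side of (7) vanishes. The absolute values of the coefficients in (7) sum to at most $2+12\tau^2\le3$.

Expand $g=\sum_{J}\hat g(J)\prod_{j\in J}x_j$. For $S\subseteq\{1,\dots,D\}$, put $J_S=\{j_i:i\in S\}$ and $e_S=\prod_{i\in S}e_i$. Under $\mu_t$, the genes that are not markers are independent and uniform. Therefore
$$G(t)=\sum_S\hat g(J_S)\,e_S\,k_{|S|}(t),\qquad k_{|S|}(t)=\mathbb E_{\mu_t}\prod_{i\in S}e_ix_{j_i}.$$
Here $|k_s(t)|\le1$, and $k_s$ does not depend on $v$. Any $r$ given markers are all active with probability $\binom tr/\binom Dr$, so $k_s$ is a polynomial in $t$ of degree at most $s$. Hence
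$$\Delta_v(g)=\sum_{|S|>m}C_{|S|}\,e_S\,\hat g(J_S),\qquad|C_s|\le3.$$

Averaging the square over the signs removes all cross terms. A given set $J$ of genes equals some $J_S$ with probability at most $L^{-|J|}$. Parseval's identity gives the result. □

The features need not be bounded. The following reweighting lemma from [14] makes this harmless, and we include a short proof.

**Lemma 3.** Let $F$ be a space of real functions on $\{-1,1\}^p$ of dimension at most $d$, and let $\theta\in(0,1)$. There is a function $\omega$ with values in $[0,1]$ such that $\sigma(\omega<1)\le\theta$ and
$$\|g\|_\infty^2\le\frac d\theta\,\|g\|_2^2\qquad\text{for all }g\in\omega F=\{\omega f:f\in F\}.$$

**Proof.** Let the vector $\xi(x)$ list a basis of $F$, and put $\Lambda=d/\theta$. For $\zeta>0$, maximize
$$\Lambda\,\mathbb E_\sigma\ln r(x)-\ln\det H,\qquad H=\mathbb E_\sigma[r\,\xi\xi^{\mathrm T}]+\zeta I,$$
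over functions $r$ with values in $(0,1]$. A maximizer exists because the objective tends to $-\infty$ when some $r(x)$ tends to 0.

The first-order conditions give $r(x)\,\xi(x)^{\mathrm T}H^{-1}\xi(x)\le\Lambda$, with equality wherever $r(x)<1$. The mean of the left side is at most $d$, so $\sigma(r<1)\le\theta$. By the Cauchy–Schwarz inequality, every vector $c$ satisfies
$$r(x)\,(c^{\mathrm T}\xi(x))^2\le\Lambda\big(\mathbb E_\sigma[r\,(c^{\mathrm T}\xi)^2]+\zeta|c|^2\big).$$
Let $\zeta\to0$ along a sequence on which $r$ converges, and let $\omega$ be the square root of the limit. Both properties pass to the limit because the domain is finite. □

### 2.3 The lower bound

**Theorem 2.** Let the loss be admissible and not monotone, and let $0<\varepsilon\le1/8$. There is $\tau_0>0$, depending only on the loss and $\varepsilon$, with the following property. In the model of Subsection 2.2, let $\tau\le\tau_0$ and put
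$$Q=\tau^3L^{m/2}.$$
Fix any dictionary, and consider either

a) all fits, if $N\le Q$; or

b) all fits with $\max_k\|w_k\|_2\le Q$, if $\|h(x)\|_2\le1$ for all $x$ and $N$ is arbitrary.

Then, for all but a fraction $\varepsilon$ of the marker sets $v$, every such fit satisfies, under $P_v$,
$$R(f)\le R_0+\tau\quad\Longrightarrow\quad\mathrm{Err}(f)\ge\frac12-3\varepsilon.\tag{8}$$

**Proof.** Below, $a$ and $A$ denote positive constants that depend only on the loss and $\varepsilon$. They may change from line to line.

Let $\pi$ be the label distribution of the core. Then
$$\pi_1>\frac12,\qquad\pi_2\ge\frac12-\frac{3\varepsilon}2,\qquad\pi_k\ge\frac\varepsilon K\ \text{ for all }k.$$
By Lemma 1, $\Phi=\sum_k\pi_k\ell_k$ grows at least linearly, so it has a minimizer $\bar b\in V$. By (1), there is $\kappa>0$ such that
$$\Phi(f)\ge\Phi(\bar b)+\kappa\qquad\text{whenever }M_1(f)\le0.\tag{9}$$
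Put $A_0=1+\max_k\ell_k(\bar b)$. For a $V$-valued function $g$, put
$$S(g)=\mathbb E_{P_{\rm c}}|g|+\mathbb E_\nu|g|.$$

*Step 1.* We show that any function $f=\bar b+g$ with
$$|\Delta_v(g)|\le\tau^2\big(1+S(g)\big),\qquad R(f)\le R(\bar b)+A_0\tau\tag{10}$$
satisfies
$$P_{\rm c}\big(M_1(f(x))\le0\big)\le A\tau.\tag{11}$$

The definitions give $\mathbb E_{\mu_1}|g|\le2\,\mathbb E_{P_{\rm c}}|g|$ and $\sum_jj^{-2}\,\mathbb E_{\mu_{t_j}}|g|\le4\,\mathbb E_\nu|g|$. By (7) and (10),
$$|G(0)-G(1)|\le|\Delta_v(g)|+12\tau^2S(g)\le13\tau^2\big(1+S(g)\big).\tag{12}$$

Since $\bar b$ minimizes $\Phi$, there are subgradients $s_k\in\partial\ell_k(\bar b)$ with $\sum_k\pi_ks_k=0$. Define
$$B_k(f)=\ell_k(f)-\ell_k(\bar b)-s_k^{\mathrm T}(f-\bar b)\ge0.$$
Then $\sum_k\pi_kB_k=\Phi-\Phi(\bar b)$. At each core point, every label has conditional probability at least $\varepsilon/K$. Hence
$$\mathbb E_{P_{\rm c}}B_y(f(x))\ge\frac\varepsilon K\,U,\qquad\text{where }\ U=\mathbb E_{P_{\rm c}}\big[\Phi(f(x))-\Phi(\bar b)\big].$$

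In the core, $x$ and $y$ are independent given $z$. Put $r_t=\sum_kP_{\rm c}(z=t,\,y=k)\,s_k$ for $t=0,1$. Then $r_0+r_1=0$, so
$$\mathbb E_{P_{\rm c}}\,s_y^{\mathrm T}g(x)=r_0^{\mathrm T}\big(G(0)-G(1)\big).$$
Let $R_{\rm c}$ and $R_{\rm b}$ be the risks under the two parts of $P_v$. The last two displays and (12) give
$$R_{\rm c}(f)\ge R_{\rm c}(\bar b)+\frac\varepsilon KU-A\tau^2\big(1+S(g)\big).$$
Combining this with the second condition in (10) and $R_{\rm b}(\bar b)\le A_0$, we obtain
$$\frac\varepsilon{2K}U+\tau R_{\rm b}(f)\le A\tau+A\tau^2S(g).\tag{13}$$

Lemma 1 bounds both $\Phi$ and the background loss from below, and gives
$$U+R_{\rm b}(f)\ge aS(g)-A.$$
For $\tau\le\varepsilon/(4K)$, the left side of (13) is therefore at least
$$\frac{\varepsilon}{4K}U+\tau\big(aS(g)-A\big).$$
When $\tau_0$ is small, the term $a\tau S(g)$ absorbs $A\tau^2S(g)$. Thus $U\le A\tau$, and (9) gives (11).

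*Step 2: case b).* Apply Lemma 2 to each coordinate of $h$ and add the results. This gives $\mathbb E_v\|\Delta_v(h)\|_2^2\le9L^{-m}$. Outside a fraction $\varepsilon$ of the marker sets, we thus have $\|\Delta_v(h)\|_2\le3L^{-m/2}/\sqrt\varepsilon$.

The functional $\Delta_v$ vanishes on constants. For these $v$ and small $\tau_0$, every fit in case b) satisfies
$$|\Delta_v(f-\bar b)|\le3\sqrt{K/\varepsilon}\;\tau^3\le\tau^2.$$
Since $R_0\le R(\bar b)$, the hypothesis of (8) implies (10), and hence (11).

*Step 3: case a).* Let $F$ be spanned by the features and the constant function, so that $\dim F\le2Q$. Apply Lemma 3 with $d=2Q$ and $\theta=\varepsilon\tau/2$, and put $E=\{\omega<1\}$. Neither $\omega$ nor $E$ depends on $v$.

We have $\mathbb E_vP_v(x\in E)=\sigma(E)\le\theta$. Let $\delta_v$ be the norm of $\Delta_v$ on $\omega F$ with respect to $\|\cdot\|_2$. Summing Lemma 2 over an orthonormal basis gives $\mathbb E_v\delta_v^2\le18QL^{-m}$. By Markov's inequality, outside a fraction $\varepsilon$ of the marker sets,
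$$P_v(x\in E)\le\tau,\qquad\delta_v^2\le36QL^{-m}/\varepsilon.$$

Fix such a $v$. For scalar $g\in\omega F$, Lemma 3 and $\|g\|_2^2\le\|g\|_\infty\|g\|_1$ give $\|g\|_2\le\sqrt{2Q/\theta}\,\|g\|_1$. Hence
$$|\Delta_v(g)|\le\frac{12\,QL^{-m/2}}{\varepsilon\sqrt\tau}\,\|g\|_1=\frac{12\,\tau^{5/2}}\varepsilon\,\|g\|_1.\tag{14}$$

Now let $f$ be a fit with $R(f)\le R_0+\tau$. Put $g=\omega\cdot(f-\bar b)$ and $\tilde f=\bar b+g$. Since $\sigma\le\mu_0+2\nu$ as measures, $\mathbb E_\sigma|g|\le4S(g)$. Applying (14) to $e^{\mathrm T}g$ for each unit vector $e$ gives
$$|\Delta_v(g)|\le\frac{48\,\tau^{5/2}}{\varepsilon}S(g)\le\tau^2S(g),$$
provided that $\tau\le(\varepsilon/48)^2$. By convexity and nonnegativity,
$$\ell_y(\tilde f(x))\le\ell_y(f(x))+\mathbf 1_E(x)\,\ell_y(\bar b).\tag{15}$$
So $\tilde f$ satisfies (10), and hence (11). Outside $E$ we have $f=\tilde f$, and $P_{\rm c}(x\in E)\le2\tau$. Therefore $f$ also satisfies (11).

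*Step 4.* Choose $\tau_0$ so small that the right side of (11) is at most $\varepsilon$. Then $f$ predicts class 1 on all but $\varepsilon$ of the core. Consequently
$$\mathrm{Err}(f)\ge(1-\tau)(\pi_2-\varepsilon)\ge\frac12-3\varepsilon.\qquad\square$$

For fixed $\tau$ and large $D$, we have $Q\ge(p/D)^{c\sqrt D}$ with $c>0$ depending only on $\tau$. Taking $D=\lfloor p/2\rfloor$ gives $Q\ge2^{c\sqrt p}$. Theorems 1 and 2 thus divide all admissible losses into two kinds on $\mathcal P(p,2\varepsilon)$, for every sufficiently small $\varepsilon$. Monotone losses need only the $p$ genes, and all others need more than $2^{c\sqrt p}$ fixed features.

Some condition on the risk is necessary in (8), because the projection of $f^0$ is an accurate linear fit. The theorem says that a non-monotone loss prefers a constant to every accurate fit.

The order $\sqrt D$ of the exponent cannot be improved for this model. Let $T_r$ be the Chebyshev polynomial of degree $r$, and put, as in [18],
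$$\psi(t)=T_r\Big(\frac{D+1-2t}{D-1}\Big)\Big/\,T_r\Big(\frac{D+1}{D-1}\Big).$$
Then $\psi(0)=1$, and $|\psi|\le D/(2r^2)$ on $[1,D]$. Let $a_1$ and $a_2$ be near-minimizers of $\ell_1$ and $\ell_2$, and let $r$ be a large constant multiple of $\sqrt D$. For small $\varepsilon$, the function $a_1+\psi(z)(a_2-a_1)$ has risk as close to $\ell_*$ as desired.

By (5), risk minimization over the $p^{O(\sqrt D)}$ monomials of degree at most $r$ then has small error for every admissible loss. For a non-monotone loss and large $D\le\sqrt p$, the number of features needed on this model is therefore $p^{\Theta(\sqrt D)}$.

### 2.4 Penalized fits from finite samples

**Theorem 3.** In the setting of Theorem 2, let the loss also be Lipschitz. There is a constant $C$, depending only on the loss, $\varepsilon$ and $\tau$, with the following property. Let $n\ge C$, fix a dictionary, and consider one of two regimes:

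a) $N\le Q$, $\|h(x)\|_\infty\le1$ for all $x$, $\lambda_1\ge C\sqrt{\ln(2N)/n}$, and $\lambda_2\ge0$;

b) $N$ is arbitrary, $\|h(x)\|_2\le1$ for all $x$, $n\le Q^2$, $\lambda_2\ge C/n$, and $\lambda_1\ge0$.

For all but a fraction $\varepsilon$ of the marker sets, the following holds with probability at least $1-\varepsilon$ over a sample from $P_v$. Every minimizer of (2), for every $(\lambda_1,\lambda_2)$ in the regime, has error at least $1/2-3\varepsilon$.

Moreover, fix any dictionary with $N\le Q$. For all but a fraction $\varepsilon$ of the marker sets, almost surely the same error bound holds for all large $n$, simultaneously for all $\lambda_1,\lambda_2\ge0$.

**Proof.** Let $\hat f$ minimize (2), with intercept $\hat b$. Comparison with $f=0$ shows that $R_n(\hat f)$ and the penalty are both at most $\ell_1(0)$.

In regime a), this gives $\|\hat w_k\|_1\le B:=\ell_1(0)\sqrt n/(C\Gamma)$. In regime b), it gives $\|\hat w_k\|_2\le B:=\sqrt{\ell_1(0)\,n/C}$, and $B\le Q$ once $C\ge\ell_1(0)$. In both regimes, $|\hat w_k^{\mathrm T}h(x)|\le B$.

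Each label has probability at least $\varepsilon/(2K)$. For large $C$, with probability at least $1-\varepsilon/2$, each label has sample frequency at least $\varepsilon/(4K)$. On this event, the Lipschitz property gives
$$\frac\varepsilon{4K}\sum_k\ell_k(\hat b)\le\ell_1(0)+AB,$$
where $A$ depends only on the loss and $\varepsilon$. By Lemma 1, $|\hat b|\le A(1+B)$, after enlarging $A$. A constant $b^0$ attaining $R_0$ exists and obeys the same bound.

The quantity $(1+B\Gamma)/\sqrt n$ tends to 0 as $C\to\infty$, uniformly in $n\ge C$ and $N$. By (4), with probability at least $1-\varepsilon/2$, we have $|R_n-R|\le\tau/2$ on all fits obeying these bounds. Constants are not penalized, so
$$R(\hat f)\le R_n(\hat f)+\frac\tau2\le R_n(b^0)+\frac\tau2\le R_0+\tau.$$
Theorem 2 now applies.

For the last statement, note that $P_v$ has finite support. The sample frequency of each atom, divided by its probability, tends to 1 almost surely. Since the loss is nonnegative, $R(\hat f)\le(1+o(1))R_0$ uniformly in the tuning parameters. Theorem 2 applies again. □

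## 3 Application to hinge and huberized machines

The HMSVM[7] minimizes (2) with $h(x)=x$ and
$$\ell_y(f)=\sum_{k\ne y}\varphi_\delta(f_k),\qquad\varphi_\delta(u)=\max_{0\le\alpha\le1}\Big\{\alpha(1+u)-\frac{\delta\alpha^2}2\Big\}.\tag{16}$$
The case $\delta=0$ is the loss of [2].

For every fixed $\delta\ge0$, this loss is convex, symmetric and Lipschitz. It is not monotone. Indeed, $\ell_1+\ell_2\ge\sum_k\varphi_\delta(f_k)$ tends to infinity in every direction of $V$, whereas a monotone loss would keep $\ell_1+\ell_2$ bounded along $-u_3$.

Condition (1) is known[3−4] and is easily checked. For a point mass at $y$, we have $\inf\ell_y=0$, while $M_y(f)\le0$ forces $\ell_y(f)\ge\varphi_\delta(0)>0$.

Now let $1/2<\pi_y<1$. The function $\sum_k(1-\pi_k)\varphi_\delta(f_k)$ is coercive on $V$. At a minimizer there are $\alpha_k\in\partial\varphi_\delta(f_k)$ such that $(1-\pi_k)\alpha_k$ does not depend on $k$. The largest coordinate of $f$ is nonnegative, and there $\varphi_\delta$ is differentiable with positive slope. So the common value is positive, and $\alpha_y>\alpha_k$ for all $k\ne y$. It follows that no $k\ne y$ attains the largest coordinate. Coercivity then gives (1).

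Thus Theorems 2 and 3 apply to (16) with any dictionary. Table 1 lists some standard admissible losses. The sparsemax loss[19] is Fisher consistent, differentiable, Lipschitz and piecewise quadratic, like the huberized loss, but it is monotone. The lower bound is therefore a cost neither of consistency nor of smoothing.

Table 1 Fixed features needed on $\mathcal P(p,2\varepsilon)$, for small $\varepsilon$ and large $p$

| Loss | Monotone | Number of features |
|---|---|---|
| Crammer–Singer[1] | Yes | $p$ suffice |
| Multinomial logistic | Yes | $p$ suffice |
| Sparsemax[19] | Yes | $p$ suffice |
| Lee–Lin–Wahba[2] and HMSVM[7] | No | More than $2^{c\sqrt p}$ |
| Reinforced hinge[6] with weight $\gamma\le1/2$ | No | More than $2^{c\sqrt p}$ |
| Least squares $\lVert f-u_y\rVert_2^2$ | No | More than $2^{c\sqrt p}$ |

The model of Subsection 2.2 has a small amount of label noise. For $\delta=0$, a superpolynomial bound persists without noise when the number of classes grows.

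Take $D=2K-2$ markers, with $p\ge2D$ and $L=\lfloor p/D\rfloor$. Put $\chi_v=(-1)^z$. Let $P'_v$ draw $x$ with density $1+2\varepsilon\chi_v$ relative to $\sigma$. The label is $K$ if $z$ is even, and it is $l$ if $z=2l-1$.

The quadratic functions $f^0_K=0$ and $f^0_l=1-2(z-2l+1)^2$, $l<K$, have margin at least 1 everywhere. Their coefficients have $L_1$ norm at most $9K^2$. By Theorem 1, the genes and their pairwise products suffice for every monotone admissible loss.

**Theorem 4.** Let the loss be (16) with $\delta=0$, and let $0<\varepsilon\le1/8$. Fix any dictionary with
$$(N+1)^3\le10^{-5}\varepsilon^7L^{2K-2}.$$
For all but a fraction $\varepsilon$ of the marker sets, every fit with $R(f)\le R_0$ under $P'_v$ has $\mathrm{Err}(f)\ge1/2-2\varepsilon$. In particular, this holds for every minimizer of the population version of (2), for all $\lambda_1,\lambda_2\ge0$.

**Proof.** Put $d=N+1$, $\Lambda=(32d/\varepsilon^2)^2$ and $\theta=d/\Lambda$. Let $F$ be spanned by the features and the constant function, and take $\omega$ from Lemma 3. An orthonormal basis $\xi_1,\xi_2,\dots$ of $\omega F$ then satisfies $\sum_i\xi_i(x)^2\le\Lambda$ for all $x$.

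Let $\mathbb E_+$ and $\mathbb E_-$ be the means under $\sigma$ conditioned on even and on odd $z$. Put $\Delta=\mathbb E_+-\mathbb E_-$, so that $\Delta(g)=2\,\mathbb E_\sigma[\chi_vg]$. Up to sign, $\chi_v$ is uniform on a set of $L^D$ orthonormal functions. Bessel's inequality gives
$$\mathbb E_v\sum_i\Delta(\xi_i)^2\le4dL^{-D},\qquad\mathbb E_v\sum_{i,j}\big(\mathbb E_\sigma[\chi_v\xi_i\xi_j]\big)^2\le d\Lambda L^{-D}.$$
By Markov's inequality, outside a fraction $20d\Lambda L^{-D}/\varepsilon^2\le\varepsilon$ of the marker sets, every $g\in\omega F$ satisfies
$$|\Delta(g)|\le\frac{\varepsilon\|g\|_2}{2\sqrt\Lambda},\qquad\mathbb E_+g^2\ge\frac12\|g\|_2^2.\tag{17}$$
Since $\|g\|_\infty\le\sqrt\Lambda\,\|g\|_2$, the second inequality implies $\mathbb E_+|g|\ge\|g\|_2/(2\sqrt\Lambda)$.

Let $\bar b=(-1,\dots,-1,K-1)$, whose risk is $K(1/2-\varepsilon)$. Given a fit with $R(f)\le R_0$, put $g=\omega\cdot(f-\bar b)$ and $\tilde f=\bar b+g$. We have $\ell_y(\bar b)\le K$, and the density of $P'_v$ is at most 2. As in (15),
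$$R(\tilde f)\le R(\bar b)+2K\theta.$$

On class $K$, the loss of $\tilde f$ equals $\sum_{l<K}(g_l)_+$. On every other class it is at least $1+\tilde f_K=K-\sum_{l<K}g_l$. By (17),
$$\begin{aligned}
R(\tilde f)-R(\bar b)&\ge\sum_{l<K}\Big\{\big(\tfrac12+\varepsilon\big)\mathbb E_+(g_l)_+-\big(\tfrac12-\varepsilon\big)\mathbb E_-g_l\Big\}\\
&\ge\sum_{l<K}\big\{2\varepsilon\,\mathbb E_+|g_l|-|\Delta(g_l)|\big\}\ \ge\ \frac\varepsilon{2\sqrt\Lambda}\sum_{l<K}\|g_l\|_2.
\end{aligned}$$
Hence $\sum_{l<K}\|g_l\|_2\le4K\theta\sqrt\Lambda/\varepsilon=K\varepsilon/8$.

If $\tilde f_l\ge\tilde f_K$ for some $l<K$, then $\sum_{l<K}|g_l|\ge K/2$. By Markov's inequality, this event has $P'_v$-probability at most $\varepsilon/2$. Also, $f\ne\tilde f$ has probability at most $2\theta\le\varepsilon/2$. So $f$ predicts class $K$ with probability at least $1-\varepsilon$. The other classes have total probability $1/2-\varepsilon$, and the error bound follows. □

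## 4 Conclusions

Among admissible multiclass losses, monotonicity in the pairwise margins decides whether polynomially many fixed features suffice for linear problems with rare, bounded margin violations. Monotone losses succeed with the original genes. Every other admissible loss, including that of the HMSVM, needs $2^{\Omega(\sqrt p)}$ features. For Lipschitz losses of this kind, a kernel machine with ridge parameter at least $C/n$ can fail at any sample size from a constant up to $2^{\Omega(\sqrt p)}$.

These are worst-case bounds with unoptimized constants, and they make no prediction for a particular microarray data set. They do not cover features learned from the data. Nor do they cover nearly unpenalized fits whose test loss is substantially worse than that of a constant. It remains open whether Theorem 4 extends to $\delta>0$.

## References

1 Crammer K, Singer Y. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2001, **2**: 265−292

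2 Lee Y, Lin Y, Wahba G. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 2004, **99**(465): 67−81

3 Zhang T. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 2004, **5**: 1225−1251

4 Tewari A, Bartlett P L. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 2007, **8**: 1007−1025

5 Wang L, Shen X. On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, 2007, **102**(478): 583−594

6 Liu Y, Yuan M. Reinforced multicategory support vector machines. *Journal of Computational and Graphical Statistics*, 2011, **20**(4): 901−919

7 Li J T, Jia Y M. Huberized multiclass support vector machine for microarray classification. *Acta Automatica Sinica*, 2010, **36**(3): 399−405

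8 Long P M, Servedio R A. Consistency versus realizable $H$-consistency for multiclass classification. In: Proceedings of the 30th International Conference on Machine Learning, 2013

9 Cheng C, Duchi J. Some robustness properties of label cleaning. arXiv:2509.11379, 2025

10 Doğan Ü, Glasmachers T, Igel C. A unified view on multi-class support vector classification. *Journal of Machine Learning Research*, 2016, **17**(45): 1−32

11 Daniely A, Linial N, Shalev-Shwartz S. The complexity of learning halfspaces using generalized linear methods. In: Proceedings of the 27th Conference on Learning Theory, 2014

12 Sherstov A A. The pattern matrix method. *SIAM Journal on Computing*, 2011, **40**(6): 1969−2000

13 Špalek R. A dual polynomial for OR. arXiv:0803.4516, 2008

14 Cohen M B, Lee Y T, Musco C, Musco C, Peng R, Sidford A. Uniform sampling for matrix approximation. In: Proceedings of the Conference on Innovations in Theoretical Computer Science, 2015

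15 Bartlett P L, Mendelson S. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 2002, **3**: 463−482

16 Maurer A. A vector-contraction inequality for Rademacher complexities. In: Proceedings of the 27th International Conference on Algorithmic Learning Theory, 2016

17 Rockafellar R T. *Convex Analysis*. Princeton: Princeton University Press, 1970

18 Nisan N, Szegedy M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994, **4**(4): 301−313

19 Martins A F T, Astudillo R F. From softmax to sparsemax: a sparse model of attention and multi-label classification. In: Proceedings of the 33rd International Conference on Machine Learning, 2016
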